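\documentclass[runningheads,11pt,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Optimal Noise for Differentially-Private Logistic Regression with Multiple-SNP Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Noise for Multiple-SNP Interactions}
\institute{}
\maketitle

\begin{abstract}
Logistic regression on genome-wide association study (GWAS) data can be made $\epsilon$-differentially private by adding a random linear term to the penalized loss. We determine how small this term can be, including the leading constant, when the model contains all $s$ main effects and interactions of order at most $d\ge3$ among $M$ SNPs. The smallest root-mean-square noise per coefficient is $(2E_d+o(1))\sqrt{Ms}/\epsilon$, where $E_d$ is the ground-state energy of the Ising $d$-spin glass. The distributions used by Yu, Rybar, Uhler and Fienberg have size of order $s/\epsilon$. For large samples, $E_d$ also gives the exact minimax constant, over all private mechanisms, for elastic-net logistic regression and for the release of $d$-way contingency tables. The lower bounds rest on an asymptotic formula for the volume radius of the marginal polytope.
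\end{abstract}

\section{Introduction}

\subsection{Interaction models and genetic privacy}

A disease may depend on a combination of single nucleotide polymorphisms (SNPs) in a way that their separate effects do not explain. To find such combinations, a GWAS can screen the genome for $M$ candidate SNPs and then regress disease status on these SNPs and their products. With products of up to $d$ SNPs, the model has $s\approx M^d/d!$ terms.

The attack of Homer et al.~\cite{homer} showed that aggregate genetic statistics can reveal who took part in a study. Yu et al.~\cite{yu} therefore developed a differentially private version of the regression step, based on objective perturbation~\cite{cms,kst}. They considered two noise distributions, with densities decaying exponentially in the $\ell_1$ and $\ell_2$ norms, showed how to sample from them, and compared their accuracy. Both distributions treat the $s$ covariates as if they could vary freely, although they are functions of only $M$ genotypes. This raises the question of how much can be gained from another distribution, or from another mechanism altogether.

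\subsection{Optimal noise for differentially private methods}

Hardt and Talwar~\cite{ht} related the error of private linear statistics to the volume of their sensitivity polytope. Their work and that of Bhaskara et al.~\cite{bdkt} determine the optimal error up to polylogarithmic factors. Awan and Slavkovi\'c~\cite{as} brought this viewpoint to objective perturbation and proposed ranking noise distributions by the volumes of the associated norm balls. Joseph and Yu~\cite{jy} gave samplers for several such balls. Kattis and Nikolov~\cite{kn} derived lower bounds from Gaussian width. For statistics of order two, the error under pure differential privacy has been studied up to constant factors~\cite{nik,struct,cov}. For marginals of higher order, exact optima are known within the class of Gaussian factorization mechanisms~\cite{lnt}, which do not satisfy pure differential privacy. To our knowledge, the leading constant under pure differential privacy was not known for any $d\ge2$.

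We find this constant for every $d\ge3$. In Section~\ref{s2} we compute the volume radius of the relevant polytope, which is the main step. In Section~\ref{s3} we deduce a lower bound on the perturbation noise and construct a distribution that attains it. We also show that a distribution that can be sampled in linear time comes within about $2.4\%$ of the bound as $M\to\infty$. In Section~\ref{s4} we prove that, for large samples, no private mechanism for elastic-net logistic regression has a better leading constant than objective perturbation with the optimal noise. Section~\ref{s5} gives the corresponding result for contingency tables.

\section{The sensitivity polytope of an interaction model}
\label{s2}

We write $D\sim D'$ when two data sets have the same size and differ in one record.

\begin{definition}[differential privacy~\cite{dmns}]
A mechanism $\mathcal K$ is $\epsilon$-differentially private if $\PP(\mathcal K(D)\in A)\le e^\epsilon\,\PP(\mathcal K(D')\in A)$ whenever $D\sim D'$ and $A$ is measurable.
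\end{definition}

Throughout, $d$ and $\epsilon>0$ are fixed, and asymptotic notation refers to $M\to\infty$ unless we say otherwise. The norm $\norm{\cdot}$ is the Euclidean norm, also for matrices and tensors.

We code a SNP by its minor allele count minus one, so that a record is a pair $(x,y)\in\{-1,0,1\}^M\times\{-1,1\}$. For $S\subseteq\{1,\dots,M\}$ let $x_S=\prod_{j\in S}x_j$, and put
\[
\psi(x)=(x_S)_{1\le|S|\le d}\in\R^s,\qquad z(x)=(1,\psi(x)),\qquad s=\sum_{j=1}^d\binom Mj .
\]
The logistic loss of $\theta\in\R^{s+1}$ and its gradient are
\[
l(\theta;x,y)=\log\bigl(1+e^{-y\theta^Tz(x)}\bigr),\qquad
\nabla l(\theta;x,y)=-\frac{y\,z(x)}{1+e^{y\theta^Tz(x)}} .
\]
Let $\Delta$ be the closure of the set of all differences $\nabla l(\theta;x,y)-\nabla l(\theta;x',y')$. These are the changes that the noise has to hide. With $\Omega=\{-1,1\}^M$, define
\[
P=\conv\{\psi(x):x\in\Omega\},\qquad K=\conv\{\pm z(x):x\in\Omega\}.
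\]
We call $P$ the \emph{marginal polytope}. Since $z$ is multilinear, every gradient lies in $K$. When $y=1$ and the intercept tends to $-\infty$, the gradient tends to $-z(x)$. Hence
\begin{equation}\label{delta}
\{z(x)-z(x'):x,x'\in\Omega\}\subseteq\Delta\subseteq2K .
\end{equation}

The Gaussian width of $P$ is $w=\E\max_{x\in\Omega}g^T\psi(x)$, where $g\sim\mathcal N(0,I_s)$. Its asymptotics are known from the theory of spin glasses. For independent standard Gaussians $g_{i_1\dots i_d}$, the limit
\[
E_d=\lim_{M\to\infty}M^{-(d+1)/2}\;\E\max_{x\in\Omega}\sum_{i_1,\dots,i_d=1}^M g_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}
\]
exists, lies in $(0,\sqrt{2\log2}]$, and is given by the Parisi formula~\cite{tal,pan,ac}. It is called the ground-state energy of the $d$-spin model. Numerically, $E_3\approx1.150$ and $E_4\approx1.167$~\cite{mh}.

The expected maximum of $2^M$ centered Gaussians with variance at most $v$ is at most $\sqrt{2vM\log2}$. So the terms with repeated indices above, and the terms with $|S|<d$ in $w$, do not affect the leading order. This gives
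\begin{equation}\label{width}
w=(E_d+o(1))\sqrt{Ms}.
\end{equation}

The \emph{volume radius} $\vrad(A)$ of $A\subseteq\R^s$ is the radius of the Euclidean ball with the same volume as $A$.

\begin{theorem}\label{volume}
For every $d\ge3$, $\vrad(P)=(E_d+o(1))\sqrt M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pfvolume}. \qed
\end{proof}

The upper bound is Urysohn's inequality, which says that a ball has the largest volume among convex bodies of a given Gaussian width. The theorem states that $P$ asymptotically attains this bound, even though its vertices have norm $\sqrt s\gg\sqrt M$. To prove it, we send $g$ to an average of $\psi(x)$ over near-maximizers of slightly perturbed copies of $g^T\psi(x)$. This map takes values in $P$, and we show that its Jacobian matrix is close to $(w/s)I$.

The hypothesis $d\ge3$ is necessary. For $d=2$, the polytope $P$ lies in the set of $(M+1)\times(M+1)$ correlation matrices. Under the uniform distribution on that set, each off-diagonal entry has second moment $1/(M+2)$~\cite{joe}. A centered ball minimizes the second moment for a given volume, so $\vrad(P)\le(1/\sqrt2+o(1))\sqrt M$. On the other hand, choosing $x_1,x_2,\dots$ greedily gives $w\ge\sum_{j\le M}\sqrt{2j/\pi}$, and thus $E_2\ge4/(3\sqrt\pi)>1/\sqrt2$.

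\section{Optimal distributions for the perturbation noise}
\label{s3}

The privacy proof for objective perturbation uses the following property of the noise.

\begin{definition}[admissible noise]
A random vector $b\in\R^{s+1}$ is $\epsilon$-admissible if it has a density $f$ with $f(v+u)\le e^\epsilon f(v)$ for all $v\in\R^{s+1}$ and $u\in\Delta$. Its size is $\sigma(b)=\bigl(\E\norm b^2/(s+1)\bigr)^{1/2}$.
\end{definition}

\begin{theorem}\label{noise}
For every $d\ge3$, the infimum of $\sigma(b)$ over all $\epsilon$-admissible $b$ is
\[
(2E_d+o(1))\,\frac{\sqrt{Ms}}{\epsilon}.
\]
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix~\ref{pfnoise}. The upper bound is Proposition~\ref{bstar} below. \qed
\end{proof}

To attain the bound, we raise the tails of a Gaussian density just enough to make its logarithm Lipschitz. Fitzsimons~\cite{fitz} used a related envelope for query release. Let $C=2K$, and let $\norm\cdot_C$ be the norm with unit ball $C$. The body $C$ has Euclidean radius $R=2\sqrt{s+1}$ and Gaussian width $w_C=\E\max_{u\in C}g^Tu$, where now $g\sim\mathcal N(0,I_{s+1})$. Put
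\[
\kappa=w_C+M^{1/4}R,\qquad
\Phi(v)=\min_u\Bigl\{\tfrac12\norm{v-u}^2+\kappa\norm u_C\Bigr\}.
\]

\begin{proposition}\label{bstar}
Let $Y$ have density proportional to $e^{-\Phi}$. Then $B_*=\kappa Y/\epsilon$ is $\epsilon$-admissible, and $\sigma(B_*)\le(2E_d+o(1))\sqrt{Ms}/\epsilon$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pfbstar}. \qed
\end{proof}

We do not know an efficient exact sampler for $B_*$. The next distribution can be sampled in expected time $O(s)$. It rests on the principle, found in Zou~\cite{zou}, that a curvature bound and a sparse perturbation of the input together give pure privacy. We include it because its constant can now be compared with the optimal one.

\begin{proposition}\label{bthree}
Let $L=(M+2)\log2$ and $\tau=\sqrt{2L/(s+1)}$. Independently draw $g\sim\mathcal N(0,I_{s+1})$, an integer $G\ge0$ with $\PP(G=k)=2^{-k-1}$, and $u_1,u_2,\dots$ uniformly from $\{\pm z(x):x\in\Omega\}$. For every $d\ge1$,
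\[
B_3=\frac{2\sqrt{2L(s+1)}}{\epsilon}\Bigl(g+\tau\sum_{i=1}^Gu_i\Bigr)
\]
is $\epsilon$-admissible, and each coordinate has second moment $8L(s+1+2L)/\epsilon^2$.
\end{proposition}
\begin{proof}
Let $f$ be the density of the vector in parentheses, and let $u=\pm z(x)$ with $x\in\Omega$. With probability $e^{-L}$ we have $G\ge1$ and $u_1=-u$. Since $G$ is memoryless, $f(v)\ge e^{-L}f(v+\tau u)$. Since $f$ is a mixture of translates of the standard Gaussian density, $\log f(v)+\norm v^2/2$ is convex. Therefore
\[
L\ge\log f(v+\tau u)-\log f(v)\ge\tau u^T\nabla\log f(v)-\tau^2(s+1)/2 .
\]
This gives $u^T\nabla\log f\le\sqrt{2L(s+1)}$, and the bound extends by linearity to all $u\in K$. Admissibility follows from~\eqref{delta}. Finally, $\E G=1$ and $\E u_i=0$, so each coordinate of the vector in parentheses has second moment $1+\tau^2$. \qed
\end{proof}

\subsection{Comparison of the noise distributions}

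The distributions $B_1$ and $B_2$ of Yu et al.~\cite{yu} are calibrated to the bounds $\norm{\nabla l}_1\le s+1$ and $\norm{\nabla l}\le\sqrt{s+1}$. If the noise receives the whole budget $\epsilon$, their densities are proportional to
\[
\exp\Bigl(-\frac{\epsilon\norm b_1}{2(s+1)}\Bigr)\qquad\text{and}\qquad
\exp\Bigl(-\frac{\epsilon\norm b}{2\sqrt{s+1}}\Bigr).
\]
The four distributions then compare as follows.
\[
\begin{array}{c|c|c|c|c}
b&B_1&B_2&B_3&B_*\\ \hline
\epsilon\,\sigma(b)&2\sqrt2\,(s+1)&2\sqrt{(s+1)(s+2)}&\sqrt{8L(s+1+2L)}&(2E_d+o(1))\sqrt{Ms}
\end{array}
\]
Thus $B_1$ and $B_2$ exceed the optimum by a factor of order $M^{(d-1)/2}$. The ratio of $\sigma(B_3)$ to the optimum tends to $\sqrt{2\log2}/E_d$, which is about $1.024$ for $d=3$ and $1.009$ for $d=4$. The first three entries are exact for every $M$. For $d=3$ and $M=20$, $50$ and $100$, the ratio $\sigma(B_2)/\sigma(B_3)$ is about $6.6$, $17$ and $34$.

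\section{Application to elastic-net logistic regression}
\label{s4}

For a data set $D$ of $n$ records and penalty parameters $\lambda_1\ge0$ and $\lambda_2>0$, let
\[
J_D(\theta)=\frac1n\sum_{(x,y)\in D}l(\theta;x,y)+\lambda_1\norm\theta_1+\frac{\lambda_2}2\norm\theta^2 .
\]
As in~\cite{cms,yu}, we measure accuracy by the excess value of $J_D$. Algorithm~\ref{alg} is objective perturbation with an arbitrary admissible noise.

\begin{algorithm}
\caption{Objective perturbation with admissible noise}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $D$, $\lambda_1$, $\lambda_2$ and $\epsilon$ such that $\epsilon_1=\epsilon-\log\bigl(1+\frac{s+1}{4n\lambda_2}\bigr)>0$.
\STATE Draw an $\epsilon_1$-admissible vector $b$.
\RETURN $\theta_b=\arg\min_\theta\{J_D(\theta)+b^T\theta/n\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{objpert}
Algorithm~\ref{alg} is $\epsilon$-differentially private, and
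$J_D(\theta_b)-\min J_D\le\norm b^2/(2\lambda_2n^2)$.
\end{proposition}
\begin{proof}
This is the argument of~\cite{cms,kst}. We recall it in Appendix~\ref{pfminimax}. \qed
\end{proof}

Theorem~\ref{noise} leaves open whether a different kind of mechanism could do better. Define the minimax excess objective
\[
\mathcal R_n=\inf_{\mathcal K}\max_{|D|=n}\E\bigl[J_D(\mathcal K(D))-\min J_D\bigr],
\]
where $\mathcal K$ ranges over all $\epsilon$-differentially private mechanisms.

\begin{theorem}\label{minimax}
Let $d\ge3$, and let $\lambda_1,\lambda_2$ depend on $M$ in any way such that $\lambda_1+\lambda_2\to0$. Then $\liminf_{n\to\infty}n^2\mathcal R_n$ and $\limsup_{n\to\infty}n^2\mathcal R_n$ are both
\[
(2E_d^2+o(1))\,\frac{Ms^2}{\lambda_2\epsilon^2}.
\]
Algorithm~\ref{alg} with noise $B_*$ achieves this upper bound along any sequence with $n\lambda_2/s\to\infty$.
\end{theorem}
\begin{proof}
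See Appendix~\ref{pfminimax}. \qed
\end{proof}

With $B_1$ or $B_2$, the corresponding bound has order $s^3/(\lambda_2\epsilon^2)$. Note also that $\lambda_1$ does not appear in Theorem~\ref{minimax}. In this regime the $\ell_1$ penalty does not reduce the worst-case cost of privacy, even by a constant factor.

\section{Application to GWAS contingency tables}
\label{s5}

Interactions are also examined through contingency tables. Suppose that each SNP is reduced to a binary variable, such as carrier status, so that a data set consists of $N$ points of $\Omega$. We wish to release the $2^d$ cell counts for each of the $\binom Md$ sets of $d$ SNPs. This is the problem of releasing all $d$-way marginals. Let $\mathcal T_N^2$ be the minimax mean squared error, averaged over the cells, among all $\epsilon$-differentially private mechanisms.

\begin{theorem}\label{tables}
For every $d\ge3$, $\liminf_{N\to\infty}\mathcal T_N$ and $\sup_N\mathcal T_N$ are both
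\[
\bigl(2^{1-d}E_d+o(1)\bigr)\,\frac1\epsilon\sqrt{M\binom Md}.
\]
For every $N\ge s/\epsilon$, $\mathcal T_N$ is at least $1/(2e)-o(1)$ times this quantity.
\end{theorem}
\begin{proof}
See Appendix~\ref{pftables}. \qed
\end{proof}

\section{Conclusions}

For models with interactions of order three or more, the perturbation noise of Yu et al.~\cite{yu} can be reduced by a factor of order $M^{(d-1)/2}$. We identified the exact limit of this improvement and showed that, for large samples, it applies to every purely private mechanism. A simple distribution comes within a few percent of the limit.

Two questions remain open. For pairwise interactions the volume formula fails, and we have not determined the optimal constant. Also, our sharp lower bounds for arbitrary mechanisms let the sample size grow before $M$. Theorem~\ref{noise} does not involve the sample size, but for arbitrary mechanisms and polynomially many records, Theorem~\ref{tables} leaves a gap of a factor $2e$.

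\appendix
\section{Proofs}

We use the following standard facts, in which $g$ is a standard Gaussian vector. See~\cite{od} for (F1), \cite{agm} for (F2)--(F4), and~\cite{mcm,vit} for (F5).
\begin{description}
\item[(F1)] A polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\norm Q_{L^j}\le(j-1)^{d/2}\norm Q_{L^2}$ for $j\ge2$ (Bonami).
\item[(F2)] $\operatorname{Var}\chi(g)\le\E\norm{\nabla\chi(g)}^2$ (Poincar\'e). If $\chi$ is $R$-Lipschitz, then $\E e^{t(\chi(g)-\E\chi(g))}\le e^{t^2R^2/2}$.
\item[(F3)] For nonempty open or compact sets, $\vrad(A+A')\ge\vrad(A)+\vrad(A')$ (Brunn--Minkowski). For a convex body, $\vrad(A)\le\E\max_{u\in A}g^Tu/\E\norm g$ (Urysohn).
\item[(F4)] If $Y$ has a log-concave density, then $\E\norm Y^4\le C_0(\E\norm Y^2)^2$ for an absolute constant $C_0$ (Borell).
\item[(F5)] For a convex body $A$, $\E\max_{u\in A}e^{g^Tu-\norm u^2/2}\le\exp(\E\max_{u\in A}g^Tu)$.
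\end{description}
We write $\omega_s$ for the volume of the unit ball in $\R^s$, so that $\omega_s^{1/s}\sim\sqrt{2\pi e/s}$. From now on $d\ge3$.

\subsection{Proof of Theorem~\ref{volume}}
\label{pfvolume}

Fix $a\ge1$ and let $\beta=a\sqrt{M/s}$. For $g\in\R^s$ define
\[
F(g)=\frac1\beta\log\sum_{x\in\Omega}e^{\beta g^T\psi(x)},\qquad
\mu_g(x)=e^{\beta(g^T\psi(x)-F(g))}.
\]
Then $\nabla F$, $\beta^{-1}\nabla^2F$ and $\beta^{-2}\nabla^3F$ are the mean, the covariance and the third central moment of $\psi$ under the probability measure $\mu_g$.

For $\xi\in\Omega$, multiplying $g$ coordinatewise by $\psi(\xi)$ preserves $F$ and the Gaussian measure, and multiplies a sample from $\mu_g$ coordinatewise by $\xi$. Averaging over $\xi$ shows that, for standard Gaussian $g$, we have $\E\mu_g(x)=2^{-M}$ and the matrix $\E\nabla^2F(g)$ is diagonal.

For $t\in[0,1]$, let $g,g'$ be jointly Gaussian standard vectors with $\E g'g^T=tI$. Given these vectors, draw $x\sim\mu_g$ and $x'\sim\mu_{g'}$ independently. Write $\E_t$ for the overall expectation, and set
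\[
Q=\psi(x)^T\psi(x'),\qquad
\widetilde Q=(\psi(x)-\nabla F(g))^T(\psi(x')-\nabla F(g')),\qquad
m_k(t)=\E_t|Q|^k .
\]
Each of the four terms in the expansion of $\widetilde Q$ is, up to sign, a conditional expectation of $Q$. Hence
\begin{equation}\label{center}
\E_t|\widetilde Q|^k\le4^km_k(t)\qquad(k\ge1).
\end{equation}

The next lemma says that, for any fixed $t<1$, the variable $Q$ has the same order of magnitude as for independent uniform $x$ and $x'$. The differential inequality, the bound for small $t$ and the interpolation in its proof follow Chatterjee's work on disorder chaos~\cite{chat}. Interpolation alone loses a power of $s$. The additional observation is that for $d\ge3$ this loss can be recovered after each step, so the argument can be iterated.

\begin{lemma}\label{chaos}
For fixed $a$, fixed $t<1$ and fixed even $k\ge2$, $m_k(t)=O(s^{k/2})$.
\end{lemma}
\begin{proof}
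Call $t$ \emph{good} if the bound holds at $t$ for every even $k\ge2$. We will use $|Q|\le s$, and also $M\le ds^{1/d}$, which follows from $s\ge(M/d)^d$.

\emph{Step 1: a differential inequality.} For smooth bounded functions with bounded derivatives, Gaussian integration by parts gives
$\frac{d}{dt}\E\,\chi_1(g)\chi_2(g')=\E\,\nabla\chi_1(g)^T\nabla\chi_2(g')$.
We have $\nabla\mu_g(x)=\beta\mu_g(x)(\psi(x)-\nabla F(g))$. By H\"older's inequality and~\eqref{center}, for every integer $k\ge1$,
\begin{equation}\label{ode}
m_k'(t)=\beta^2\,\E_t\bigl[|Q|^k\widetilde Q\bigr]\le4\beta^2m_{k+1}(t).
\end{equation}

\emph{Step 2: some $t_0>0$ is good.} At $t=0$ the points $x,x'$ are independent and uniform. So $Q$ is a polynomial of degree $d$ in the uniform signs $x_jx_j'$, with $\E_0Q^2=s$. By (F1), $0$ is good. For $X=(|Q|/\sqrt s)^{2/d}$, (F1) also gives $\E_0X^i\le(2i)^i$, and hence $\E_0e^{X/(4e)}\le2$. Moreover,
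\[
\beta^2|Q|=a^2M\,\frac{|Q|}s\le a^2M\Bigl(\frac{|Q|}s\Bigr)^{2/d}\le a^2d\,X .
\]
Integrating~\eqref{ode} repeatedly yields
\[
m_k(t)\le\sum_{i\ge0}\frac{(4\beta^2t)^i}{i!}\,m_{k+i}(0)=\E_0\bigl[|Q|^ke^{4\beta^2t|Q|}\bigr],
\]
where the remainder vanishes because $m_j\le s^j$. For $t_0=1/(32ea^2d)$, the Cauchy--Schwarz inequality now gives $m_k(t_0)\le(2m_{2k}(0))^{1/2}$. So $t_0$ is good.

\emph{Step 3: if $t$ is good, so is every $t'\le t^{5/6}$.} For even $j$ we have $m_j(t)=\E\langle U(g),U(g')\rangle$, where $U(g)=\sum_x\mu_g(x)\psi(x)^{\otimes j}$. Expanding $U$ in Hermite polynomials shows that $m_j$ is a power series in $t$ with nonnegative coefficients. By monotonicity and H\"older's inequality, for $t'\le t^{5/6}$,
\[
m_j(t')\le m_j(t)^{5/6}m_j(1)^{1/6}=O(s^{7j/12}).
\]
Because $d\ge3$, we have $\beta^2\le a^2d\,s^{-2/3}$. Thus $\beta^{2j}m_j(t')=O(s^{-j/12})$, uniformly in $t'\le t^{5/6}$. Considering the cases $\beta^2|Q|\le1$ and $\beta^2|Q|>1$ separately, we see that
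\[
\beta^2|Q|^{k+1}\le|Q|^k+s^k(\beta^2|Q|)^{12k}.
\]
We insert this in~\eqref{ode} and take $j=12k$. This gives $m_k'\le4m_k+O(1)$ on $[0,t^{5/6}]$. By Gr\"onwall's inequality, $m_k(t')\le e^4(m_k(0)+O(1))=O(s^{k/2})$.

Since $t_0^{(5/6)^i}\to1$ as $i\to\infty$, any fixed $t<1$ is reached after a number of applications of Step~3 that does not depend on $M$. \qed
\end{proof}

Computing a volume through the gradient of a log-Laplace transform goes back to Gromov~\cite{gro}; see also Klartag~\cite{kla}. We use a smoothed version of this gradient. Fix $\rho\in(0,1)$, take $a$ large enough that $a>(\log2)/E_d$, and define
\[
\Psi(g)=\E_{\tilde g}\nabla F\bigl(\rho g+\sqrt{1-\rho^2}\,\tilde g\bigr),\qquad H(g)=\nabla\Psi(g),
\]
where $\tilde g\sim\mathcal N(0,I_s)$. Then $\Psi(g)\in P$, and $H(g)$ is symmetric and positive semidefinite.

\begin{lemma}\label{jac}
There is a number $h\le\beta$ such that
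\[
h\ge\Bigl(\rho\Bigl(E_d-\frac{\log2}a\Bigr)-o(1)\Bigr)\sqrt{\frac Ms}
\qquad\text{and}\qquad
\E\norm{H(g)-hI}^2=O\bigl(h^2sM^{-1/2}\bigr).
\]
\end{lemma}
\begin{proof}
The matrix $\E H=\rho\,\E\nabla^2F$ is diagonal, with entries in $[0,\beta]$. By symmetry under permutations of the SNPs, the entries with $|S|=d$ have a common value $h$. There are $O(s/M)$ other diagonal entries. Integration by parts and the convexity of $F$ give
\[
\operatorname{tr}\E H=\rho\,\E\,g^T\nabla F(g)\ge\rho\,(\E F(g)-F(0))\ge\rho\Bigl(w-\frac{M\log2}\beta\Bigr).
\]
Together with~\eqref{width}, this proves the lower bound on $h$. In particular, $\beta=O(h)$.

Next, $\nabla H(g)=\rho^2\,\E_{\tilde g}\nabla^3F(\rho g+\sqrt{1-\rho^2}\,\tilde g)$. We write its squared norm using two independent copies of $\tilde g$. The two arguments of $\nabla^3F$ then have correlation $\rho^2$, so
\[
\E\norm{\nabla H}^2=\rho^4\beta^4\,\E_{\rho^2}\widetilde Q^3\le64\beta^4m_4(\rho^2)^{3/4}=O(\beta^4s^{3/2})
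\]
by~\eqref{center} and Lemma~\ref{chaos}. Applying the Poincar\'e inequality to each entry of $H$, we obtain
\[
\E\norm{H-hI}^2=\E\norm{H-\E H}^2+\norm{\E H-hI}^2=O(\beta^4s^{3/2})+O(\beta^2s/M).
\]
The claim follows because $\beta^2\sqrt s=a^2M/\sqrt s=O(M^{-1/2})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{volume}]
The upper bound follows from Urysohn's inequality and~\eqref{width}. For the lower bound, fix $\eta\in(0,1)$ and let
\[
A=\bigl\{g:\ (1-\eta)s\le\norm g^2\le2s,\ \ \norm{H(g)-hI}^2\le h^2sM^{-1/4}\bigr\}.
\]
By Lemma~\ref{jac} and Markov's inequality, $A$ has Gaussian measure at least $1/2$ for large $M$. The Gaussian density is at most $(2\pi)^{-s/2}e^{-(1-\eta)s/2}$ on $A$. Hence $\vrad(A)\ge(e^{-\eta/2}-o(1))\sqrt s$.

If $\norm u_1\le1$, then $2^{-M}(1+u^T\psi(x))$ is a probability distribution on $\Omega$ under which $\psi$ has mean $u$. So $P$ contains the unit $\ell_1$ ball. For $g\in A$ we have $\norm g_1\le2s$, and thus the map $g\mapsto\Psi(g)+s^{-2}g$ sends $A$ into $(1+2/s)P$. This map is injective, because its Jacobian matrix $H+s^{-2}I$ is positive definite everywhere.

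For $g\in A$, at most $k=\eta^{-2}sM^{-1/4}$ eigenvalues of $H(g)$ are smaller than $(1-\eta)h$. For large $M$ we have $h\le1$, and so
\[
\det(H(g)+s^{-2}I)^{1/s}\ge(1-\eta)h\,s^{-2k/s}=(1-\eta-o(1))\,h .
\]
The change of variables formula gives
\[
\liminf_{M\to\infty}\frac{\vrad(P)}{\sqrt M}\ge(1-\eta)\,e^{-\eta/2}\rho\Bigl(E_d-\frac{\log2}a\Bigr).
\]
Now let $\eta\to0$, $\rho\to1$ and $a\to\infty$. \qed
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{noise}}
\label{pfnoise}

Let $V=\{\psi(x)-\psi(x'):x,x'\in\Omega\}$. We need Maurey's sampling argument. If $m$ is a positive integer and $u\in mP$, then there are $x^1,\dots,x^m\in\Omega$ with
\begin{equation}\label{maurey}
\Bigl\|u-\sum_{i=1}^m\psi(x^i)\Bigr\|\le\sqrt{ms}.
\end{equation}
Indeed, for independent $x^i$ with $\E\psi(x^i)=u/m$, the expected squared distance is at most $ms$.

The volume argument of~\cite{ht} loses a constant factor. We avoid this loss by applying the Brunn--Minkowski inequality to every level set of the density.

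\begin{lemma}\label{shift}
Suppose that $b\in\R^s$ satisfies $\PP(b+v\in A)\le e^\epsilon\,\PP(b\in A)$ for all $v\in V$ and all Borel sets $A$. Then $\E\norm b\ge(2E_d-o(1))\,s\sqrt M/\epsilon$, uniformly over such $b$.
\end{lemma}
\begin{proof}
We may assume that $\E\norm b<\infty$. Let $\alpha=M^{-1/4}$ and $m=\lceil\alpha s\rceil$. Let $b'$ be independent of $b$, with density proportional to $e^{-\alpha\norm\cdot}$, so that $\E\norm{b'}=s/\alpha$. The density $f$ of $b+b'$ is positive, $\log f$ is $\alpha$-Lipschitz, and $f(\cdot+v)\ge e^{-\epsilon}f$ for $v\in V$.

By~\eqref{maurey}, each $u\in mP-mP$ is within $2\sqrt{ms}$ of a sum of $m$ elements of $V$. Therefore
\[
f(\cdot+u)\ge e^{-\gamma}f,\qquad\text{where }\gamma=\epsilon m+2\alpha\sqrt{ms}=(\epsilon+o(1))\,m .
\]
For $0<t<\sup f$, let $r(t)=\vrad\{f>t\}$, and let $r_0=2m\vrad(P)$. Since $\{f>t\}+mP-mP\subseteq\{f>e^{-\gamma}t\}$, fact (F3) gives $r(e^{-\gamma}t)\ge r(t)+r_0$.

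The measure $\nu(dt)=\omega_sr(t)^s\,dt$ on $(0,\sup f)$ has total mass $\int f=1$. Let $\bar r=\int r\,d\nu$. A centered ball minimizes the integral of $\norm\cdot$ among sets of a given volume, so
\[
\E\norm{b+b'}=\int_0^\infty\int_{\{f>t\}}\norm v\,dv\,dt\ge\frac s{s+1}\,\bar r .
\]
On the other hand, Jensen's inequality gives
\[
e^\gamma\ge\int_0^{\sup f}\omega_s\,r(e^{-\gamma}t)^s\,dt\ge\int\Bigl(1+\frac{r_0}r\Bigr)^sd\nu\ge\Bigl(1+\frac{r_0}{\bar r}\Bigr)^s .
\]
As $\gamma=o(s)$, we conclude that
\[
\E\norm b\ge\frac s{s+1}\cdot\frac{r_0}{e^{\gamma/s}-1}-\frac s\alpha=(2-o(1))\,\frac{s\vrad(P)}\epsilon-sM^{1/4}.
\]
Theorem~\ref{volume} completes the proof. \qed
\end{proof}

By~\eqref{delta}, the last $s$ coordinates of an $\epsilon$-admissible vector $b$ satisfy the hypothesis of Lemma~\ref{shift}. Hence $\sigma(b)\ge\E\norm b/\sqrt{s+1}\ge(2E_d-o(1))\sqrt{Ms}/\epsilon$. \qed

\subsection{Proof of Proposition~\ref{bstar}}
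\label{pfbstar}

As an infimal convolution with $\kappa\norm\cdot_C$, the function $\Phi$ is convex and $\kappa$-Lipschitz for $\norm\cdot_C$. Since $\Delta\subseteq C$, the vector $B_*$ is $\epsilon$-admissible.

The variables $\max_xg^T\psi(x)$ and $\max_x(-g^T\psi(x))$ have mean $w$ and, by (F2), variance at most $s$. So the larger of the two has mean at most $w+\sqrt s$. Accounting for the intercept, $w_C\le2(w+\sqrt s+1)$, and thus $\kappa\le(2E_d+o(1))\sqrt{Ms}$. It remains to show that $\E\norm Y^2\le(1+o(1))(s+1)$.

Let $g\sim\mathcal N(0,I_{s+1})$. The density of $Y$ with respect to the law of $g$ is $e^\Gamma/Z$, where
\[
\Gamma(v)=\max_u\bigl\{v^Tu-\tfrac12\norm u^2-\kappa\norm u_C\bigr\}\ge0,\qquad Z=\E e^{\Gamma(g)} .
\]
Put $\zeta=M^{1/4}$, so that $\kappa=w_C+\zeta R$. We have $\Gamma(g)=0$ outside the event $A=\{\max_{u\in C}g^Tu>\kappa\}$, and $\PP(A)\le e^{-\zeta^2/2}$ by (F2). Let $W_t=\max_{u\in tC}e^{g^Tu-\norm u^2/2}$. From the identity $e^{-\kappa\norm u_C}=\int_{\norm u_C}^\infty\kappa e^{-\kappa t}\,dt$ we obtain
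\[
Z-1\le\int_0^\infty\kappa e^{-\kappa t}\,\E[W_t\mathbf 1_A]\,dt .
\]
For $t\le\zeta/(2R)$, the Cauchy--Schwarz inequality and (F2) give
\[
\E[W_t\mathbf 1_A]\le e^{tw_C+t^2R^2-\zeta^2/4}\le e^{tw_C+t\zeta R/2-\zeta^2/4}.
\]
For larger $t$ we use $\E W_t\le e^{tw_C}$, which is (F5). Therefore
\[
Z-1\le\frac{\kappa}{\zeta R}\bigl(2e^{-\zeta^2/4}+e^{-\zeta^2/2}\bigr)=O\bigl(M^{1/4}e^{-\sqrt M/4}\bigr).
\]
Since $e^\Gamma/Z\ge1/Z$, we can couple $Y$ and $g$ so that they differ with probability at most $Z-1$. By the Cauchy--Schwarz inequality and (F4),
\[
\E\norm Y^2\le s+1+\sqrt{C_0(Z-1)}\;\E\norm Y^2 ,
\]
and the claim follows. \qed

\subsection{Proofs of Proposition~\ref{objpert} and Theorem~\ref{minimax}}
\label{pfminimax}

\begin{proof}[of Proposition~\ref{objpert}]
First replace each $|\theta_j|$ in the penalty by $(\theta_j^2+\eta^2)^{1/2}$, with $\eta>0$. The output then has density $f(-n\nabla J_D(\theta))\det(n\nabla^2J_D(\theta))$. For $D\sim D'$, the arguments of $f$ differ by an element of $\Delta$. The two matrices have the form $A+c\,zz^T$ and $A+c'z'z'^T$, with $A\succeq n\lambda_2I$ and $c,c'\in[0,1/4]$. So the ratio of their determinants is at most $1+(s+1)/(4n\lambda_2)$, and the ratio of the densities is at most $e^\epsilon$.

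As $\eta\to0$, strong convexity implies that the outputs converge for every $b$. The privacy inequality passes to the limit for nonnegative bounded continuous test functions, and hence for all Borel sets.

Finally, $-b/n$ is a subgradient of the $\lambda_2$-strongly convex function $J_D$ at $\theta_b$. This gives the bound on the excess value. \qed
\end{proof}

For $X=(x^1,\dots,x^N)\in\Omega^N$, let $T(X)=\sum_i\psi(x^i)$. Let $\mathcal E_N(\epsilon)$ be the infimum of $\max_X\E\norm{\mathcal K(X)-T(X)}^2$ over all $\epsilon$-differentially private $\mathcal K$. Part (a) of the next lemma reduces arbitrary mechanisms to additive noise by averaging over translations; compare~\cite{bdkt}. Part (b) is the usual volume argument~\cite{ht}, combined with Theorem~\ref{volume}.

\begin{lemma}\label{linear}
(a) $\liminf_{N\to\infty}\mathcal E_N(\epsilon)\ge(4E_d^2-o(1))\,Ms^2/\epsilon^2$.

\noindent(b) For all $N\ge s/\epsilon$, $\mathcal E_N(\epsilon)\ge(e^{-2}E_d^2-o(1))\,Ms^2/\epsilon^2$.
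\end{lemma}
\begin{proof}
(a) Fix $M$. Take a sequence of sizes $N\to\infty$ and mechanisms $\mathcal K_N$ whose errors tend to the lower limit, which is finite by Proposition~\ref{bthree}. By permuting the records at random, we may assume that $\mathcal K_N$ depends only on the histogram $c=(c_x)_{x\in\Omega}$ of its input.

Fix $x^0\in\Omega$ and let $k=\lfloor N/2^M\rfloor$. Draw the counts $c_x$ for $x\ne x^0$ independently and uniformly from $\{1,\dots,k\}$, and put the remaining records at $x^0$. Let $b_N=\mathcal K_N(c)-T(c)$.

For $x,x'\in\Omega$, let $c'$ be obtained from $c$ by replacing one copy of $x$ with $x'$. Then $c\sim c'$, the laws of $c$ and $c'$ are within total variation distance $2/k$, and $T(c)-T(c')$ equals $v=\psi(x)-\psi(x')$. For every continuous $\chi:\R^s\to[0,1]$,
\[
\E\chi(b_N+v)=\E\chi(\mathcal K_N(c)-T(c'))\le e^\epsilon\,\E\chi(\mathcal K_N(c')-T(c'))\le e^\epsilon\bigl(\E\chi(b_N)+2/k\bigr).
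\]
The vectors $b_N$ have bounded second moments, so a subsequence converges in distribution to some $b$. This limit satisfies the hypothesis of Lemma~\ref{shift}, and $\E\norm b^2\le\liminf_N\mathcal E_N(\epsilon)$.

(b) Let $m=\lceil s/\epsilon\rceil$ and draw $u$ uniformly from $mP$. Choose $m$ records as in~\eqref{maurey}, and keep the other $N-m$ records fixed. Let $\hat u$ be the output of the mechanism minus the contribution of the fixed records. Any two of these data sets differ in at most $m$ records, so the mutual information between $u$ and $\hat u$ is at most $\epsilon m$. Since Gaussians maximize entropy for a given second moment,
\[
\E\norm{\hat u-u}^2\ge\frac s{2\pi e}\vol(mP)^{2/s}e^{-2\epsilon m/s}=(e^{-2}E_d^2-o(1))\,\frac{Ms^2}{\epsilon^2}.
\]
The error $\sqrt{ms}=O(s)$ in~\eqref{maurey} is negligible compared with $s\sqrt M$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{minimax}]
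If $n\lambda_2/s\to\infty$, then $\epsilon_1\to\epsilon$. Neither $\kappa$ nor $Y$ depends on the privacy budget, so the upper bound follows from Propositions~\ref{bstar} and~\ref{objpert}.

For the lower bound, we use a regression mechanism to estimate $T(X)$. Fix $N$, and fix $M$ large enough that $\lambda=\lambda_1+\lambda_2\le1/16$. In Steps 1--3, $O(\cdot)$ refers to $n\to\infty$, with constants that may depend on $M$, $N$, $\lambda_1$ and $\lambda_2$.

\emph{Step 1: a reference problem.} Let $J^0$ be the penalized objective in which controls $(\mathbf 0,-1)$ have weight $1-p$ and cases $(\mathbf 1,1)$ have weight $p$. Here $\mathbf 0$ and $\mathbf 1$ are the constant genotype vectors. Let $\vartheta=n^{-1/2}$, and take $n$ large enough that $s\vartheta\le1$. For $c>0$, the vector $\theta^0=(-c,\vartheta,\dots,\vartheta)$ minimizes $J^0$ if
\[
p=(\lambda_1+\lambda_2\vartheta)(1+e^{s\vartheta-c})
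\qquad\text{and}\qquad
\frac{1-p}{1+e^c}=2\lambda_1+\lambda_2(\vartheta+c).
\]
Define $p$ as a function of $c\ge0$ by the first equation. Then $0<p\le4\lambda\le1/4$. In the second equation, the left side is the larger one at $c=0$, and the right side is the larger one for large $c$. So there is a solution $c>0$.

Let $q=1/(1+e^{-c})$. Then $1-q$ is at most both $e^{-c}$ and $\frac43\lambda(2+c)$. Comparing $c$ with $\log(1/\lambda)$ gives
\[
q\ge q_0:=1-\tfrac43\lambda\bigl(2+\log(1/\lambda)\bigr)>0 .
\]

\emph{Step 2: embedding $X$.} Given $X\in\Omega^N$, let $D$ consist of the $N$ cases $(x^i,1)$, of $\lfloor pn\rfloor$ cases $(\mathbf 1,1)$, and of enough controls $(\mathbf 0,-1)$ to make $n$ records. The difference $J_D-J^0$ is smooth, with gradient $O(1/n)$. By strong convexity, the minimizer $\theta_D$ of $J_D$ satisfies $\norm{\theta_D-\theta^0}=O(1/n)$. So for large $n$, all coordinates of $\theta_D$ other than the intercept are positive, and $\theta_D^Tz(x^i)=-c+O(n^{-1/2})$.

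Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $z(\mathbf 0)=(1,0,\dots,0)$ and $z(\mathbf 1)=(1,\dots,1)$. It annihilates the gradients of the added records and every subgradient of $\norm\cdot_1$ at $\theta_D$. The optimality condition for $\theta_D$ therefore gives
\[
n\lambda_2\,\Pi\theta_D=\sum_{i=1}^N\frac{\Pi z(x^i)}{1+e^{\theta_D^Tz(x^i)}}=q\,\Pi\bigl(0,T(X)\bigr)+O(n^{-1/2}).
\]

\emph{Step 3: the estimator.} Suppose that $\mathcal K$ is $\epsilon$-differentially private, with worst-case expected excess objective $\mathcal R$. Strong convexity gives $\E\norm{\mathcal K(D)-\theta_D}^2\le2\mathcal R/\lambda_2$. Hence $(n\lambda_2/q)\,\Pi\mathcal K(D)$ estimates the component of $T(X)$ orthogonal to $(1,\dots,1)$, with root mean squared error at most $n\sqrt{2\lambda_2\mathcal R}/q_0+O(n^{-1/2})$. It is $\epsilon$-differentially private as a function of $X$, because $p$ and $q$ do not depend on $X$.

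The remaining component of $T(X)$ is a scalar with sensitivity at most $2\sqrt s$. We release it by the Laplace mechanism with a fixed budget $\epsilon'>0$. Letting $n\to\infty$, we obtain
\[
\mathcal E_N(\epsilon+\epsilon')\le\frac{2\lambda_2}{q_0^2}\,\liminf_{n\to\infty}n^2\mathcal R_n+\frac{8s}{\epsilon'^2}.
\]

This holds for every $N$, so Lemma~\ref{linear}(a) applies. As $M\to\infty$, we have $q_0\to1$ and $8s/\epsilon'^2=o(Ms^2)$. Letting $\epsilon'\to0$ afterwards proves the lower bound. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{tables}}
\label{pftables}

We use the Fourier representation of contingency tables, as in Barak et al.~\cite{barak}. For a set $U$ of $d$ SNPs, the count in the cell $\xi\in\{-1,1\}^U$ is $2^{-d}\sum_{S\subseteq U}\xi_ST_S(X)$, where $T_\emptyset=N$. By Parseval's identity, the average squared error over the cells of this table equals $4^{-d}$ times the total squared error of the corresponding estimates of $T_S$, $S\subseteq U$.

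Fix $\epsilon'\in(0,\epsilon)$. By~\eqref{delta} and Proposition~\ref{bthree}, applied at order $d-1$, all $T_S$ with $1\le|S|<d$ can be released with budget $\epsilon'$ and mean squared error $O(s)=o(Ms)$ each.

For the upper bound, we release these lower-order terms in this way. We release the $T_S$ with $|S|=d$ by adding the corresponding coordinates of $B_*$, with budget $\epsilon-\epsilon'$. Since $\binom Md\sim s$, this gives, for every $N$,
\[
\mathcal T_N^2\le4^{-d}\,(4E_d^2+o(1))\,\frac{Ms}{(\epsilon-\epsilon')^2}.
\]

For the lower bounds, we estimate $T_U$ from the released table for $U$, for each $U$ of size $d$, and we release the lower-order terms as above. This shows that
\[
\mathcal E_N(\epsilon+\epsilon')\le4^d\binom Md\,\mathcal T_N^2+o(Ms^2).
\]
The theorem follows by applying the two parts of Lemma~\ref{linear} and then letting $\epsilon'\to0$. \qed

\end{document}
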